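# The Weakest Constraint Qualification for the Basic Second-Order Condition in Terms of Gradients and Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear programs with finitely many twice differentiable equality and inequality constraints. Among the constraint qualifications that depend only on the gradients and Hessians of the active constraints at a point, we find the weakest one that ensures the basic second-order optimality condition at a local minimizer. It combines a polarity condition with the density of certain directions, which are recognized by an element of a homotopy group of spheres. For rational data, we show that it can be decided by an algorithm. For twice *continuously* differentiable constraints the condition is sufficient, and we prove that it is still the weakest one when the gradients of the equality constraints have rank deficiency at most two.

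**Keywords** Nonlinear optimization · Constraint qualifications · Second-order optimality conditions · Degenerate constraints

**Mathematics Subject Classification** 90C30 · 90C46

## 1 Introduction

An optimality condition with Lagrange multipliers can discard a candidate point only if a constraint qualification (CQ) holds there. One would like this assumption to be as weak as possible. One would also like to test it with what a numerical method knows about the constraints, namely their derivatives at the point.

These two aims lead to different problems. For fixed constraints, the weakest first-order CQ is that of Guignard [1], by the theorem of Gould and Tolle [2]. It involves the tangent cone, which the gradients do not determine. Hurwicz and Richter [3] asked instead for minimal CQs that depend only on the Jacobian.

At second order, Haeser and Ramos [4] treated fixed constraints. They characterized the validity of the basic second-order optimality condition (BSOC) for all objective functions by an inclusion for a second-order normal cone. They also derived conditions of Guignard and Abadie type, related to those of Kawasaki [5]. All of these involve normal or tangent objects that cannot be computed from gradients and Hessians. This leaves the following question: *for which gradients and Hessians of the constraints must every local minimizer satisfy BSOC?*

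We answer it for twice differentiable constraints, with no assumption on ranks. The answer is a condition that we call the *essential direction CQ* (EDCQ). When it holds, every local minimizer satisfies BSOC. When it fails, there are constraints with the given gradients and Hessians, and a quadratic objective, for which a local minimizer violates BSOC (Theorem 4.1). For rational data, EDCQ is decidable (Theorem 5.1), although we make no claim of efficiency.

Our counterexamples have bounded Hessians and are smooth away from the point. They are of class $C^2$ when the gradients of the equalities have rank deficiency at most two, which includes all problems with inequalities only. For larger deficiencies we do not know whether $C^2$ constraints admit a weaker CQ.

Section 2 fixes the setting. In Sect. 3 we review the known conditions and introduce EDCQ. Section 4 shows that it is the weakest one, and Sect. 5 explains how to verify it. Conclusions are given in Sect. 6.

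## 2 Basic Definitions

We write $K^\circ$ for the polar of a cone $K$, $P_E$ for the orthogonal projection onto a subspace $E$, and $\mathbb S$ for the unit sphere of $\mathbb R^n$. *Smooth* means $C^\infty$. A map is *twice differentiable* if its derivative exists and is Fréchet differentiable at every point.

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are twice differentiable. We take the origin as the feasible point of interest and discard the inactive inequalities, so that $g(0)=0$. With $c:=(h,g)$ and $K:=\{0\}\times\mathbb R^p_-$, the feasible set is $\Omega=c^{-1}(K)$.

The *second-order data* of $c$ are the pair $(A,Q)$ given by
$$A:=c'(0),\qquad Q(d):=\big(\langle\nabla^2c_i(0)d,d\rangle\big)_{i=1}^{m+p}.$$
We split them as $A=(A_h,A_g)$ and $Q=(Q_h,Q_g)$, and denote the rows of $A_g$ by $a_1,\dots,a_p$. The linearized cone, the set of Lagrange multipliers and the critical cone are
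$$L:=\{d:Ad\in K\},\qquad \Lambda:=\{\lambda\in K^\circ:\nabla f(0)+A^T\lambda=0\},\qquad C:=\{d\in L:\langle\nabla f(0),d\rangle\le0\}.$$
By Farkas' lemma, $\Lambda\neq\emptyset$ if and only if $-\nabla f(0)\in L^\circ$.

**Definition 2.1** *BSOC* holds if, for every $d\in C$, there is $\lambda\in\Lambda$ with
$$\langle\nabla^2f(0)d,d\rangle+\langle\lambda,Q(d)\rangle\ge0.\tag{2}$$
The *strong second-order optimality condition* (SSOC) holds if a single $\lambda\in\Lambda$ satisfies (2) for all $d\in C$.

Since $0\in C$, both conditions include $\Lambda\ne\emptyset$.

**Definition 2.2** A pair $(A,Q)$ *guarantees* an optimality condition if that condition holds whenever $c$ is twice differentiable with second-order data $(A,Q)$, $f$ is twice differentiable, and the origin is a local minimizer of (1).

The following lemma will produce constraints with prescribed second-order data.

**Lemma 2.1** *Let $(r,\xi)\mapsto e_r(\xi)\in\mathbb R^N$ be smooth on $]0,1]\times\mathbb S$. Suppose that $\|e_r\|_{C^1}\to0$ as $r\downarrow0$ and that $\|e_r\|_{C^2}$ is bounded. Let $\mu:\,]0,1]\to\,]0,\infty[$ be continuous, and let $0\le\theta(t)\to0$ as $t\downarrow0$. Then there is a smooth function $r:\,]0,\infty[\,\to\,]0,1]$, with $r(t)\to0$ and $\theta(t)/\mu(r(t))\to0$ as $t\downarrow0$, such that*
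$$\rho(x):=\|x\|^2\,e_{r(\|x\|)}(x/\|x\|),\qquad\rho(0):=0,$$
*is smooth away from the origin and twice differentiable, $\rho''$ is bounded, and $\rho'(0)=0$, $\rho''(0)=0$. If $\|e_r\|_{C^2}\to0$, then $\rho$ is of class $C^2$.*

*Proof* Take $\tau_1<\tau_2<\cdots$ tending to infinity, and put $r=1$ for $\log(1/t)\le\tau_1$. As $\log(1/t)$ runs through $[\tau_k,\tau_{k+1}]$, let $r$ go from $1/k$ to $1/(k+1)$ along a rescaled copy of a fixed smooth step function that is constant near the endpoints.

Choose $\tau_k$ and $\tau_{k+1}-\tau_k$ large. Then, on the $k$-th interval, $\theta(t)\le\mu(r(t))/k$. Moreover, the derivatives of $e_{r(t)}(\xi)$ of order at most two in $(\log t,\xi)$ that involve $\log t$ are at most $1/k$ in norm. The chain rule gives $\rho(x)=o(\|x\|^2)$, $\rho'(x)=o(\|x\|)$ and $\rho''(x)=O(\|e_{r(\|x\|)}\|_{C^2}+1/k)$. All the assertions follow. □

## 3 Second-Order Constraint Qualifications

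Put $D:=K+\operatorname{Im}A$. This is a polyhedral cone, and $D^\circ=\{\lambda\in K^\circ:A^T\lambda=0\}$. Define the closed cone
$$B:=\{d\in L:Q(d)\in D\}=\{d\in L: Az+Q(d)\in K\text{ for some }z\}.$$
We call $d\in L$ *strict* if some $z$ satisfies
$$A_hz+Q_h(d)=0,\qquad A_gz+Q_g(d)<0.\tag{3}$$
For $d\in L$, let
$$J(d):=\{j:\langle a_j,d\rangle=0\},\qquad E(d):=\{u:A_hu=0,\ \langle a_j,u\rangle=0\text{ for }j\in J(d)\}.$$
The *cell* of $d$ is $\{d'\in L:J(d')=J(d)\}$. It is an open subset of $E(d)$. Adding a large multiple of $d$ to $z$ shows that only the inequalities with $j\in J(d)$ matter in (3).

The degeneracy of the equalities is described by
$$Y:=(\operatorname{Im}A_h)^\perp\subseteq\mathbb R^m,\qquad q:=P_Y\circ Q_h.$$
Thus $\dim Y$ is the rank deficiency of their gradients, and $q$ vanishes on $B$.

The classical CQs that depend only on $(A,Q)$ are easily stated in this notation. The Mangasarian–Fromovitz CQ (MFCQ) says that $D=\mathbb R^{m+p}$; it implies BSOC [6]. The condition of Ben-Tal [7] at a direction $d$ says that $Y=\{0\}$ and $d$ is strict. For equality constraints, 2-regularity at a zero $d\in\ker A_h$ of $q$ says that $q'(d)$ maps $\ker A_h$ onto $Y$; see Avakov [8] and Arutyunov [9].

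Necessary conditions for degenerate problems without a CQ are given in [9,10]. Pascoletti and Serafini [11] study the most general optimality conditions based on first and second derivatives, for inequalities and regular equalities. Constant rank conditions [12] use derivatives at nearby points, so they are outside the class considered here.

We record two elementary facts.

**Lemma 3.1**

*(a) The tangent cone to $\Omega$ at the origin is contained in $B$.*

*(b) If $d$ is strict, then every $d'\in L$ that is close to $d$ and satisfies $q(d')=0$ is strict.*

*Proof* (a) Let $t_kd_k\in\Omega$ with $t_k\downarrow0$ and $d_k\to d$. Then $t_kAd_k+\frac12t_k^2(Q(d_k)+o(1))\in K$. Hence $Ad\in K$, and $Q(d)\in D$ because $D$ is closed.

(b) Since $Q_h(d')\in\operatorname{Im}A_h$, the equation in (3) for $d'$ has a solution close to $z$. □

We now replace 2-regularity by a topological notion. It is the classical notion of an essential map, applied after a Lyapunov–Schmidt reduction. The relation between robust zeros and extension problems is well known; see Franek and Krčál [13].

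**Definition 3.1** Let $F:E\to Y$ be a smooth map between Euclidean spaces. A zero $d$ of $F$ is *essential* if there are subspaces $S\subseteq E$ and $R\subseteq Y$ with the following properties.

1. The point $d$ is an isolated zero of $F$ on $d+S$.
2. The map $P_RF'(d)$ sends $S$ onto $R$.
3. Let $\mathcal B$ be a small closed coordinate ball centered at $d$ in the manifold $\{x\in d+S:P_RF(x)=0\}$. The map $F:\partial\mathcal B\to R^\perp\setminus\{0\}$ has no continuous extension $\mathcal B\to R^\perp\setminus\{0\}$.

We call the map in item 3 the *link map*. Its homotopy class does not depend on the choice of $\mathcal B$. Put $a:=\dim S-\dim R$ and $b:=\dim Y-\dim R$. Table 1 spells out item 3.

**Table 1** The meaning of item 3 in Definition 3.1

| Dimensions | Item 3 holds |
|---|---|
| $b=0$ | always (a regular zero) |
| $a<b$, or $a>b$ with $b\in\{1,2\}$ | never |
| $a=b=1$ | iff the link map takes both signs |
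| $a=b\ge2$ | iff the link map has nonzero degree |
| $a>b\ge3$ | iff its class in $\pi_{a-1}(S^{b-1})$ is nonzero |

**Lemma 3.2** *Let $d$ be an essential zero of $F$, and let $U$ be a neighborhood of $d$. Then every map sufficiently close to $F$ in $C^1(U)$ has a zero in $U$.*

*Proof* Choose coordinates $(y,\zeta)$ on $d+S$, centered at $d$, with $y=P_RF$. We work on a product of small closed balls contained in $U$, on which $F(0,\zeta)\ne0$ for $\zeta\ne0$.

Let $\tilde F$ be $C^1$-close to $F$. For each $\zeta$, the map $y\mapsto y-P_R\tilde F(y,\zeta)$ is a contraction of the first ball. Its fixed point $y(\zeta)$ is continuous in $\zeta$ and uniformly small. The map $\zeta\mapsto\tilde F(y(\zeta),\zeta)$ has values in $R^\perp$ and is uniformly close to $F(0,\cdot)$. Its restriction to the boundary of the second ball is therefore homotopic to the link map. By item 3, it has a zero. □

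The converse holds at most zeros of a quadratic map. Let $F:E\to Y$ be homogeneous quadratic, with zero set $Z$. Call $d\in Z$ *generic* if, near $d$, the set $Z$ is a smooth manifold on which $F'$ has constant rank. Generic zeros are dense in $Z$, because an algebraic set has a finite smooth stratification [14]. At a generic zero, the *canonical pair*
$$S:=(T_dZ)^\perp,\qquad R:=\operatorname{Im}F'(d)$$
satisfies items 1 and 2, since $T_dZ\subseteq\ker F'(d)$.

**Lemma 3.3** *Let $d$ be a generic zero of a homogeneous quadratic map $F:E\to Y$.*

*(a) If the canonical pair satisfies item 3, then all zeros near $d$ are essential.*

*(b) Otherwise, there are a neighborhood $U$ of $d$ and a smooth map $(r,x)\mapsto e_r(x)\in Y$ on $]0,1]\times U$ such that*
$$F+e_r\ \text{has no zero in }U,\qquad\|e_r\|_{C^1}\to0\ \text{ as }r\downarrow0,\qquad\sup_r\|e_r\|_{C^2}<\infty.$$
*In particular, no zero near $d$ is essential. If $\dim Y\le2$, one can take $e_r\equiv ry_0$ with a fixed $y_0\in Y$.*

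*Proof* Let $\psi$ parametrize $Z$ near $\psi(0)=d$. Write the points near $d$ as $\psi(u)+s$ with $s\in S$. Put $y:=P_RF$, and let $\zeta$ be the projection of $s$ onto $S\cap\ker F'(d)$. Then $(u,y,\zeta)$ are local coordinates, in which
$$Z=\{y=0,\ \zeta=0\},\qquad F=y+G(u,y,\zeta),\qquad G\in R^\perp.$$
Set $G^0(u,\zeta):=G(u,0,\zeta)$, for $\|u\|,\|\zeta\|<\sigma$ with $\sigma$ small. This map vanishes exactly when $\zeta=0$.

The link map at $\psi(u)$, for the subspaces $S$ and $R$, is $G^0(u,\cdot)$ restricted to a sphere. Its homotopy class is independent of $u$. This proves (a).

For (b), note that $F'$ has rank $\dim R$ along $Z$, so $(G^0)'(u,0)=0$. Hence
$$G^0=O(\|\zeta\|^2),\qquad (G^0)'=O(\|\zeta\|).\tag{4}$$
Since item 3 fails, $b\ge1$, and $G^0$ is null-homotopic on $\{\zeta\neq0\}$ as a map into $R^\perp\setminus\{0\}$.

Consider the set of triples $(r,u,\zeta)$ with $0<r<\sigma$ and $\|u\|,\|\zeta\|<\sigma$, and its relatively closed subset $\{\|\zeta\|\ge r/3\}$. By Borsuk's homotopy extension theorem [15], the map $(r,u,\zeta)\mapsto G^0(u,\zeta)$ extends from this subset to the whole set, with values in $R^\perp\setminus\{0\}$. After smoothing, we obtain a smooth, nowhere vanishing map $\Gamma_r(u,\zeta)$ that equals $G^0$ for $\|\zeta\|\ge r/2$.

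Let $U$ be a small neighborhood of $d$ on which $\|u\|,\|\zeta\|\le\sigma/2$. Choose a smooth function $\delta(r)>0$ with $\delta(r)\|\Gamma_r\|_{C^2(U)}\le r$. Choose also a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty[$. Define
$$e_r:=\delta(r)\Gamma_r+\big(\chi(\|\zeta\|/r)-1\big)G^0.$$
By (4), $\|e_r\|_{C^1}=O(r)$ and $\|e_r\|_{C^2}=O(1)$. A zero of $F+e_r$ must have $y=0$. But for $y=0$,
$$F+e_r=\big(\delta(r)+\chi(\|\zeta\|/r)\big)\Gamma_r\neq0.$$
Rescaling $r$ gives the required family. Lemma 3.2 then excludes essential zeros near $d$.

Finally, let $\dim Y\le2$. If $b=1$, the null-homotopic scalar function $G^0$ does not change sign, and a constant perturbation of the same sign removes its zeros.

If $b=2$, then $R=\{0\}$ and $F'=0$ along $Z$ near $d$. As $F$ is quadratic, $F(\psi(u)+s)=F(s)$. It suffices to show that the cone $F(S)$ is not all of $Y$, for then any $y_0\notin-F(S)$ works. Note that $F$ has no nontrivial zero in $S$.

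- If $\dim S\le1$, the claim is clear.
- If $\dim S=2$, the unit circle of $S$ is mapped onto an ellipse, possibly degenerate, that avoids the origin and has winding number zero about it. Hence $F(S)$ lies in a half-plane.
- If $\dim S\ge3$, we use Calabi's theorem [16]: two quadratic forms in at least three variables with no common nontrivial zero have a positive definite linear combination. Again $F(S)$ lies in a half-plane. □

We can now state our condition.

**Definition 3.2** A nonzero $d\in L$ is an *essential direction* if it is strict and is an essential zero of the restriction of $q$ to $E(d)$. The pair $(A,Q)$ satisfies the *essential direction CQ* (EDCQ) if:

**(E1)** $B^\circ=L^\circ$;

**(E2)** every nonzero $d\in B$ is a limit of essential directions that lie in the cell of $d$.

If $Y=\{0\}$, every nonzero strict direction is essential. Hence EDCQ follows from MFCQ, and also from Ben-Tal's condition at all nonzero $d\in L$. For equality constraints, it holds if the 2-regular zeros are dense in $B$ and $B$ spans $\ker A_h$.

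*Example 3.1* For the single constraint $x_1x_2\le0$ in $\mathbb R^2$, we have $L=\mathbb R^2$ and $B=\{d:d_1d_2\le0\}$. The strict directions are those with $d_1d_2<0$. Thus EDCQ holds, while MFCQ fails, and Ben-Tal's condition fails at every $d$ with $d_1d_2\ge0$.

*Example 3.2* The reference to cells in (E2) is needed. For the constraints $-x_1\le0$ and $-x_1^2+\|x\|^3\le0$, we have $B=L=\{d:d_1\ge0\}$. The directions with $d_1>0$ are essential and dense in $B$, but the cell $\{d:d_1=0\}$ contains no strict direction. The function $x_1-x_2^2$ has a local minimum at the origin on the feasible set $\{x_1\ge\|x\|^{3/2}\}$, and (2) fails for $d=(0,1)$.

## 4 The Weakest Constraint Qualification for BSOC

We first show that essential directions can be followed by feasible points up to second order.

**Proposition 4.1** *Let $d$ be an essential direction, and let $z$ satisfy (3). For any twice differentiable $c$ with second-order data $(A,Q)$, there are $t_k\downarrow0$, $d_k\to d$ with $d_k\in E(d)$, and $z_k\to z$ such that*
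$$x_k:=t_kd_k+\tfrac12t_k^2z_k\in\Omega.$$

*Proof* Let $V:=(\ker A_h)^\perp$. For $(u,v)\in E(d)\times V$, put
$$\Psi_t(u,v):=2t^{-2}\,h\big(tu+\tfrac12t^2(z+v)\big),\qquad\Psi_0(u,v):=A_h(z+v)+Q_h(u).$$
We have $h'(x)=A_h+h''(0)x+o(\|x\|)$, and $A_h$ vanishes on $E(d)$. It follows that $\Psi_t\to\Psi_0$ in $C^1$ on bounded sets as $t\downarrow0$.

Let $S$ and $R$ be subspaces as in Definition 3.1 for $q|_{E(d)}$ at $d$. We claim that $(d,0)$ is an essential zero of $\Psi_0$, with the subspaces $S\times V$ and $R\oplus\operatorname{Im}A_h$. Indeed, the component of $\Psi_0$ in $\operatorname{Im}A_h$ vanishes exactly on the graph of a smooth function $v=v(u)$, and its component in $Y$ is $q(u)$. So the link map is unchanged.

By Lemma 3.2, there are $t_k\downarrow0$ and zeros $(d_k,v_k)\to(d,0)$ of $\Psi_{t_k}$. With $z_k:=z+v_k$, we have $h(x_k)=0$. For $j\in J(d)$, the quotient $2g_j(x_k)/t_k^2$ tends to the $j$-th entry of $A_gz+Q_g(d)$, which is negative. For $j\notin J(d)$, we have $g_j(x_k)/t_k\to\langle a_j,d\rangle<0$. Thus $x_k\in\Omega$ for large $k$. □

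**Proposition 4.2** *If EDCQ holds, then $(A,Q)$ guarantees BSOC.*

*Proof* Let the origin be a local minimizer of (1). By Proposition 4.1, essential directions are tangent to $\Omega$. By (E2) and (E1), $-\nabla f(0)\in B^\circ=L^\circ$. Hence $\Lambda$ is a nonempty polyhedron, and $\Lambda=\operatorname{conv}\Lambda_1+D^\circ$ for some finite set $\Lambda_1$.

Let $d\in C$ be nonzero. If $d\notin B$, there is $\lambda_0\in D^\circ$ with $\langle\lambda_0,Q(d)\rangle>0$. Adding a large multiple of $\lambda_0$ to any multiplier gives (2).

Suppose that $d\in B$. For $\lambda\in\Lambda$, we have $0\le-\langle\nabla f(0),d\rangle=\langle\lambda,Ad\rangle\le0$. So the multipliers of the inequalities outside $J(d)$ vanish, and $\nabla f(0)\perp E(d)$.

Let $d'$ be an essential direction in the cell of $d$, and let $z$ satisfy (3) for $d'$. Expanding $f(x_k)\ge f(0)$ along the sequence of Proposition 4.1 gives
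$$\langle\nabla f(0),z\rangle+\langle\nabla^2f(0)d',d'\rangle\ge0.$$
The solutions of (3) are dense in the polyhedron $\{z:Az+Q(d')\in K\}$, so this inequality holds on all of it. By linear programming duality,
$$\langle\nabla^2f(0)d',d'\rangle+\max_{\lambda\in\Lambda}\langle\lambda,Q(d')\rangle\ge0.$$
Since $Q(d')\in D$, the maximum may be taken over $\Lambda_1$. This set is finite, so by (E2) we may let $d'\to d$, which gives (2). □

For the converse, call $c$ *admissible* if it has second-order data $(A,Q)$, is smooth away from the origin, and is twice differentiable with bounded Hessians.

**Proposition 4.3** *If (E2) fails, there are an admissible $c$ and a quadratic polynomial $f$ such that the origin is a local minimizer of (1) and BSOC fails. If $\dim Y\le2$, then $c$ can be taken of class $C^2$.*

*Proof* Let (E2) fail at $d_0$, and put $J:=J(d_0)$ and $E:=E(d_0)$. The essential directions form a cone. So $d_0$ has an open conic neighborhood $U_0\subseteq E\setminus\{0\}$ that lies in its cell and contains no essential direction.

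*Step 1: removing a direction.* We find a unit vector $d\in B\cap U_0$, a compact neighborhood $U$ of $d$ in $E$, and a smooth family $e_r$ with values in $\mathbb R^{m+p}$ such that
$$Q(u)+e_r(u)\notin D\qquad\text{for all }u\in U,\ r\in\,]0,1].\tag{5}$$
The family will be defined near $U$, tend to zero in $C^1$, and be bounded in $C^2$.

Suppose first that $U_0$ contains no strict direction. Take $d:=d_0/\|d_0\|$, any $U\subseteq U_0$, and $e_r:=(0,r\mathbf 1)$, where $\mathbf 1$ is the vector of ones. If $Q(u)+e_r$ were in $D$, then $u$ would be strict. So (5) holds.

Suppose now that $U_0$ contains a strict direction. By Lemma 3.1(b) and the density of generic zeros, it contains a strict generic zero $d$ of $q|_E$, which we normalize. This zero is not essential. Lemma 3.3(b) provides a family with values in $Y$, which we regard as a subspace of $\mathbb R^{m+p}$. It satisfies (5), because the projection onto $Y$ vanishes on $D$.

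If $\dim Y\le2$, then in both cases $e_r$ is $r$ times a constant vector.

*Step 2: the constraints.* Let $\kappa$ be a smooth function on $\mathbb S$ that equals $1$ near $d$ and has small support. Put
$$\tilde e_r(\xi):=\kappa(\xi)e_r(P_E\xi)+\kappa(-\xi)e_r(-P_E\xi),\qquad\mu(r):=\min_{u\in U}\operatorname{dist}\big(Q(u)+e_r(u),D\big).$$
The function $\mu$ is continuous, and it is positive by (5). Apply Lemma 2.1 to $\tilde e_r$, $\mu$ and $\theta(t)=t$, and define
$$c(x):=Ax+\tfrac12Q(x)+\tfrac12\rho(x).$$
This map is admissible, and it is of class $C^2$ if $\dim Y\le2$.

*Step 3: the objective.* Let $w:=\sum_{j\in J}a_j$. Take $z$ with $Az+Q(d)\in K$, and choose $\alpha>0$ with $2\alpha>-\langle w,z\rangle$. For $k\in\mathbb N$, consider
$$f_k(x):=-\langle w,x\rangle-\alpha\langle x,d\rangle^2+k\,\|x-\langle x,d\rangle d\|^2.$$
The direction $d$ is critical for $f_k$. Any multiplier satisfies $A^T\lambda=w$, and hence $\langle\lambda,Q(d)\rangle\le-\langle w,z\rangle$. The left side of (2) is thus at most $-2\alpha-\langle w,z\rangle<0$. So BSOC fails for every $f_k$.

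It remains to show that some $f_k$ has a local minimum on $\Omega$ at the origin. Otherwise, there are $x_k=t_k\xi_k\in\Omega$ with $t_k\to0$, $\xi_k\in\mathbb S$ and $f_k(x_k)<0$. Feasibility gives
$$A_hx_k=O(t_k^2),\qquad\langle a_j,x_k\rangle\le O(t_k^2)\quad\text{for all }j.$$
The inequality $f_k(x_k)<0$ then has two consequences. First, $k\|\xi_k-\langle\xi_k,d\rangle d\|^2$ is bounded, so along a subsequence $\xi_k\to\varepsilon d$ with $\varepsilon\in\{1,-1\}$. Second, $\langle w,x_k\rangle\ge-\alpha t_k^2$, so $\langle a_j,x_k\rangle=O(t_k^2)$ for every $j\in J$. Therefore
$$\xi_k-P_E\xi_k=O(t_k).$$
For large $k$, the point $u_k:=\varepsilon P_E\xi_k$ lies in $U$, and $c(x_k)\in K$ implies $Q(\xi_k)+e_{r(t_k)}(u_k)\in D$. Since $Q$ is even,
$$\mu(r(t_k))\le\|Q(\xi_k)-Q(u_k)\|=O(t_k).$$
This contradicts $t/\mu(r(t))\to0$. □

**Proposition 4.4** *If (E2) holds and (E1) fails, there are an admissible $c$ of class $C^2$ and a linear $f$ such that the origin is a local minimizer of (1) and $\Lambda=\emptyset$.*

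*Proof* Let $c^0(x):=Ax+\frac12Q(x)$, with feasible set $\Omega_0$. We distinguish three cases.

*Case 1: there are $w\in B^\circ$ and $u\in\ker A$ with $\langle w,u\rangle=1$.* By Lemma 3.1(a), there is a function $0\le\theta(t)\to0$ such that $\langle w,y\rangle\le\theta(t)t$ for all $y\in\Omega_0$ with $\|y\|\le(1+\|u\|)t$. Apply Lemma 2.1 with this $\theta$, with $\mu(r)=r$, and with $e_r(\xi)=Q(\xi+ru)-Q(\xi)$. The map
$$c(x):=c^0(x)+\tfrac12\rho(x)=c^0\big(x+r(\|x\|)\|x\|u\big)$$
is admissible and of class $C^2$. If $x\ne0$ is feasible and $t=\|x\|$ is small, then $x+r(t)tu\in\Omega_0$, and so
$$\langle w,x\rangle\le(\theta(t)-r(t))\,t\le0.$$
Thus $f=-\langle w,\cdot\rangle$ has a local minimum at the origin. As $u\in L$, we have $w\notin L^\circ$, so $\Lambda=\emptyset$.

*Case 2: $B\cap\ker A=\{0\}$.* Since $B\subseteq L$ and (E1) fails, there is $w\in B^\circ\setminus L^\circ$. The linear form defined by $w_0:=\sum_ja_j$ is negative on $L\setminus\ker A$, and hence on $B\setminus\{0\}$. For small $\delta>0$, the vector $w+\delta w_0$ lies outside $L^\circ$, and its linear form is negative on $B\setminus\{0\}$. By Lemma 3.1(a), $c=c^0$ and $f=-\langle w+\delta w_0,\cdot\rangle$ have the required properties.

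*Case 3: $B^\circ\subseteq(\ker A)^\perp$ and $B\cap\ker A\ne\{0\}$.* We show that this case cannot occur. The subspace $\ker A$ is a cell, so by (E2) it contains an essential direction $d$. Let $u\in L$. For small $s>0$, Lemma 3.2 gives a zero $d'\in\ker A$ of $q(\cdot+su)$ close to $d$. By Lemma 3.1(b), $d'+su\in B$. Every $w\in B^\circ$ therefore satisfies
$$s\langle w,u\rangle=\langle w,d'+su\rangle\le0.$$
Hence $B^\circ=L^\circ$, contrary to the hypothesis. □

Propositions 4.2, 4.3 and 4.4 together prove our main result.

**Theorem 4.1** *For any pair $(A,Q)$, the following statements are equivalent.*

1. *EDCQ holds.*
2. *$(A,Q)$ guarantees BSOC.*
3. *BSOC holds whenever $c$ is admissible, $f$ is a polynomial of degree at most two, and the origin is a local minimizer of (1).*

*If $\dim Y\le2$, they are also equivalent to statement 3 restricted to maps $c$ of class $C^2$.*

Thus every condition on the gradients and Hessians at a point that ensures BSOC for twice differentiable problems implies EDCQ. When $\dim Y\le2$, the same is true for $C^2$ problems, and by Table 1 only signs and winding numbers are involved.

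Under EDCQ, the data $(A,Q)$ also determine exactly which gradient–Hessian pairs occur at local minimizers. Note that BSOC and SSOC depend on $f$ only through the pair $(\nabla f(0),\nabla^2f(0))$.

**Corollary 4.1**

*(a) Let EDCQ hold, and let $c$ be twice differentiable with second-order data $(A,Q)$. A pair $(v,H)$, with $H$ symmetric, is the gradient and Hessian at the origin of a $C^2$ function with a local minimum on $\Omega$ there if and only if it satisfies BSOC.*

*(b) $(A,Q)$ guarantees SSOC if and only if EDCQ holds and every pair $(v,H)$ that satisfies BSOC also satisfies SSOC.*

*Proof* (a) Necessity is Proposition 4.2. Conversely, let $(v,H)$ satisfy BSOC, and put $f_0(x):=\langle v,x\rangle+\frac12\langle Hx,x\rangle$. Consider feasible points $x_k\to0$ with $x_k/\|x_k\|\to d$. If $\langle v,d\rangle>0$, then $f_0(x_k)>0$ for large $k$. Otherwise $d\in C$, and a multiplier $\lambda$ satisfying (2) gives
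$$f_0(x_k)\ge f_0(x_k)+\langle\lambda,c(x_k)\rangle\ge o(\|x_k\|^2).$$
So $f_0(x)\ge-\theta(\|x\|)\|x\|^2$ on $\Omega$, for some function $0\le\theta(t)\to0$. Lemma 2.1, with $e_r\equiv r$ and $\mu(r)=r$, gives the required function $f_0+\rho$.

(b) SSOC implies BSOC, so this follows from Theorem 4.1 and (a). □

In the notation of [4], part (a) says that EDCQ implies $N_2(0)=[L_1(0),L_2^{proj}(0,\cdot)]$ for $C^2$ constraints. The second-order normal cone can then be read off from the gradients and Hessians.

## 5 Verification of the Constraint Qualification

Deciding whether a system of equations has a robust zero in a given region is impossible in general, because it contains the extension problem for maps into spheres [13]. EDCQ avoids this obstacle. Condition (E2) can be tested at generic zeros, where the only question is whether a map *between spheres* is null-homotopic.

We use two published algorithmic results.

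- Quantifier elimination, smooth stratification, the computation of algebraic sample points, and triangulation compatible with given polynomials can be carried out by algorithms for semialgebraic sets with real algebraic coefficients [14].
- There is an algorithm that decides whether two simplicial maps between finite complexes are homotopic, provided that the target is simply connected [17].

**Theorem 5.1** *There is an algorithm that, given $(A,Q)$ with rational coefficients, decides whether it guarantees BSOC. The same is true for SSOC.*

*Proof* Condition (E1) and the second condition in Corollary 4.1(b) are first-order sentences over the reals. By Theorem 4.1 and Corollary 4.1, it remains to decide (E2).

There are finitely many cells. Fix one, say $\Phi$, open in the subspace $E$. Stratify $(B\cap\Phi)\setminus\{0\}$ into connected smooth semialgebraic manifolds on which strictness and the rank of $(q|_E)'$ are constant. Retain the strata that are open in $(B\cap\Phi)\setminus\{0\}$. Their union is dense in this set.

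If a retained stratum is not strict, then (E2) fails. Otherwise, Lemma 3.1(b) shows that the points of the retained strata are generic zeros of $q|_E$. By Lemma 3.3 and connectedness, either all points of such a stratum are essential or none is. Moreover, the canonical pair at any one of its points decides which. So (E2) holds on $\Phi$ if and only if item 3 of Definition 3.1 holds for the canonical pair at one sample point $d$ of each retained stratum.

Compute $d$, $S$ and $R$. If $b=0$ or $a\le b-1$, Table 1 gives the answer. Otherwise, let $\mathcal N:=\{x\in d+S:P_Rq(x)=0\}$. By quantifier elimination, find $\sigma>0$ such that, in the closed ball of radius $\sigma$ about $d$, the equations of $\mathcal N$ have full rank, and $d$ is the only zero of $q$ on $\mathcal N$ and the only critical point of $\|x-d\|^2$ on $\mathcal N$. Then
$$\Sigma:=\{x\in\mathcal N:\|x-d\|=\sigma\}$$
is a sphere, and $q|_\Sigma$ represents the link map.

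Let $G_1,\dots,G_b$ be the components of $q|_\Sigma$ in an orthonormal basis $\epsilon_1,\dots,\epsilon_b$ of $R^\perp$. Triangulate $\Sigma$ so that each $G_i$ has constant sign on each open simplex. For each vertex $x$, choose $i$ with $G_i(x)\ne0$, and send $x$ to $\operatorname{sign}(G_i(x))\,\epsilon_i$. The function $G_i$ has that same sign on every open simplex having $x$ as a vertex. Hence this assignment defines a simplicial map into the boundary of the cross-polytope. Its inner product with $q$ is positive everywhere on $\Sigma$, so it is homotopic to the link map.

For $b\le2$, we decide item 3 by signs or a winding number. For $b\ge3$, the target is simply connected, and the algorithm of [17] compares this map with a constant one. □

The last example shows that the higher homotopy groups cannot be left out.

*Example 5.1* Let $H:\mathbb R^a\to\mathbb R^b$ be a homogeneous quadratic map with no nontrivial zero. Consider the equality constraints
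$$H(v)-ty=0,\qquad st=0,\tag{6}$$
in the variables $(v,y,s,t)\in\mathbb R^a\times\mathbb R^b\times\mathbb R\times\mathbb R$. Here $A=0$, and $B$ is the solution set of (6). It contains the points $(0,y,s,0)$ and $(v,H(v),0,1)$, so it spans the space and (E1) holds.

The zeros with $t\ne0$ are regular. Those with $t=0$ have $v=0$, and they are limits of zeros $(0,y,s,0)$ with $s\ne0$. At these, take for $S$ the space of the variables $(v,t)$, and for $R$ the last coordinate axis. The link map is then $H$, up to a positive factor. At the generic zero $(0,0,1,0)$, this is the canonical pair.

By Lemma 3.3 and Theorem 4.1, *the second-order data of (6) guarantee BSOC if and only if $H:S^{a-1}\to\mathbb R^b\setminus\{0\}$ is not null-homotopic.*

This is the case for the complex square $H(\omega)=\omega^2$, which has degree two. It is also the case for the Hopf map
$$\eta(v_1,v_2)=(|v_1|^2-|v_2|^2,\ 2v_1\bar v_2),\qquad v_1,v_2\in\mathbb C.$$
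In neither case is any zero near $(0,0,1,0)$ 2-regular. On the other hand, the guarantee fails for $H(v_1,v_2,\omega)=(\eta(v_1,v_2),\omega^2)$. This map represents twice the double suspension of $\eta$, which is zero in $\pi_5(S^4)\cong\mathbb Z/2$ [18].

## 6 Conclusions

We have determined which gradients and Hessians of twice differentiable constraints force every local minimizer to satisfy BSOC. The resulting condition, EDCQ, is implied by MFCQ and by every other condition on these data with the same property. It requires neither independent equality gradients nor bounded multipliers. It also yields the corresponding characterization for SSOC, and both can be decided for rational data.

Two questions remain open. The first is whether continuity of the Hessians at the point allows a strictly weaker condition when the equality gradients have rank deficiency at least three. The second is the computational complexity of testing EDCQ.
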